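\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\EE{{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of the Capacity Theorem for\\ Multilevel NAND Flash Memory Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
In this paper, we give an elementary proof of a theorem of Li, Kav\v{c}i\'{c} and Han on the one dimensional causal NAND flash memory channel with intercell interference. The theorem assumes a finite input alphabet and a Gaussian coupling coefficient of variance less than one between consecutive outputs. It states that the operational, information and stationary capacities are equal, and that the Markov capacity converges to their common value as the order grows. We first show that the effect of restarting the channel decays geometrically in total variation. We then deduce that the conditional entropy of the input given the output is subadditive up to a constant. The theorem follows from these estimates and random coding, with no use of differential entropy, asymptotic mean stationarity or any ergodic theorem.
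\end{abstract}

\section{Introduction}

A NAND flash memory stores several bits in each of its densely packed cells, and writing to one cell disturbs the voltages of its neighbors. Reliable storage therefore requires coding, and the least redundancy that will do is governed by the capacity of a channel with memory. Channel models that include this intercell interference were developed by Dong et al.~\cite{dong} and by Asadi et al.~\cite{asadi}.

We study the one dimensional causal model of~\cite{asadi}, in the form given by Li, Kav\v{c}i\'{c} and Han~\cite{lkh}:
\begin{align}
Y_0&=X_0+W_0+U_0,\notag\\
Y_n&=X_n+A_nX_{n-1}+B_n(Y_{n-1}-E_{n-1})+W_n+U_n,\quad n\ge1. \label{channel}
\end{align}
The assumptions are those of~\cite{lkh}:
\begin{itemize}
\item[(i)] the inputs $X_i$ lie in a set $\cX=\{v_0,\dots,v_{M-1}\}$ of $M$ real numbers;
\item[(ii)] each of $\{A_i\},\{B_i\},\{E_i\},\{W_i\}$ is an i.i.d.\ centered Gaussian sequence, the variances being $\sigma_A^2,\sigma_B^2,\sigma_E^2$ and $1$, with $0<\sigma_B<1$;
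\item[(iii)] the $U_i$ are i.i.d.\ and uniform on $(\alpha_1,\alpha_2)$, where $0<\alpha_1<\alpha_2$;
\item[(iv)] the five noise sequences and the input process are mutually independent.
\end{itemize}

A practical way to bound the capacity of such a channel from below is to optimize over Markov inputs of a fixed order $m$; see~\cite{vontobel,han} for algorithms in the finite-state case. The main theorem of~\cite{lkh} says that nothing is lost in the limit:
\[
C=C_{Shannon}=C_S=\lim_{m\to\infty}C_{Markov}^{(m)}.
\]
These are the operational, information, stationary and Markov capacities, whose definitions are recalled in Section~\ref{sec:main}. Our goal is a short proof of this theorem under (i)--(iv), including the existence of every limit in its statement.

The difficulty is that the channel state $(X_{n-1},Y_{n-1})$ is unbounded and the output is not stationary. The proof in~\cite{lkh}, the only earlier one we know, compares differential entropies of output blocks by means of weighted estimates and pointwise lower bounds for densities. It then shows that the output is asymptotically mean stationary and ergodic, and obtains an asymptotic equipartition property from Barron's theorem~\cite{barron}. Equipartition results also underlie the analogous theorem of Li and Tan~\cite{litan} for channels with deletions and finitely many states, and the general coding theorem of Mittelbach and Jorswieck~\cite{mj} for stationary channels.

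We avoid this analysis by three observations. First, given all the noise except one variable $W_i$, a restart of the channel before time $i$ merely translates the Gaussian variable $Y_i$, by an amount whose mean size is geometrically small. Second, $H(X_0^n|Y_0^n)$ is a sum of conditional entropies of single input letters, and the term for $X_{i+1}$ involves no output before time $i$. These terms lie in $[0,\log M]$, so total variation controls them, and the errors are summable. Third, a receiver that ignores the first few outputs of each block sees an almost memoryless channel, for which Chebyshev's inequality is enough to construct codes.

Several of our tools are borrowed. Running a random recursion twice with the same noise is standard~\cite{df}. Giving up the first few input letters of a block comes from Gallager~\cite[Theorem 4.6.4]{gallager}, and the letter-by-letter expansion is familiar from multistage decoding~\cite{sps}. The randomly shifted block process is Feinstein's~\cite{feinstein}, and the Markov approximation through block conditional entropies is due to Chen and Siegel~\cite{chensiegel}; both are used in~\cite{lkh,litan}, and the latter also in~\cite{con}. Discarding outputs to obtain nearly independent blocks appears, for example, in~\cite{kw} and~\cite[Lemma 27]{pkcr}. Our contribution is the pair of estimates in Lemma~\ref{restart} and Proposition~\ref{equiv}, which let these tools apply directly to~(\ref{channel}). No result of~\cite{lkh} is used, and we rely only on textbook facts.

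Section~\ref{sec:ind} proves the two estimates. Section~\ref{sec:rate} shows that every stationary input has a mutual information rate, and Section~\ref{sec:main} proves the capacity theorem.

\section{Indecomposability}\label{sec:ind}

In this section, we compare the channel with a copy of itself that starts at a later time.

Logarithms are natural, and $X_i^j=(X_i,\dots,X_j)$ is empty if $j<i$. We write $d(P,Q)=\sup_F|P(F)-Q(F)|$ for the total variation distance, and use the same symbol for random vectors with laws $P$ and $Q$. Recall that $d$ does not increase when the same map is applied to both vectors, and that it is at most the average distance between their conditional laws given a common random variable.

Fix $t\ge0$. The output of the channel \emph{restarted at time $t$} is defined, with the same input and noise as in~(\ref{channel}), by
\begin{align*}
\tilde Y_t&=X_t+W_t+U_t,\\
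\tilde Y_i&=X_i+A_iX_{i-1}+B_i(\tilde Y_{i-1}-E_{i-1})+W_i+U_i,\quad i>t.
\end{align*}
Each noise variable enters only one step of the recursion. So, for a deterministic input $x$, the vector $\tilde Y_t^s$ is independent of $Y_0^{t-1}$ and is distributed as the output of~(\ref{channel}) for the input word $x_t^s$.

\begin{lemma}\label{restart}
There is a constant $c$, depending only on the channel, such that for every deterministic input $x$, all $t,r\ge0$ and all $s\ge t+r$,
\[
d\big((Y_0^{t-1},Y_{t+r}^{s}),\,(Y_0^{t-1},\tilde Y_{t+r}^{s})\big)\le c\,\sigma_B^{\,r}.
\]
\end{lemma}

\begin{proof}
We may assume $t\ge1$, since $\tilde Y=Y$ when $t=0$. Put
\[
a=(1+\sigma_A)\max_j|v_j|+\sigma_B\sigma_E+1+\alpha_2,\qquad c=\frac{a}{1-\sigma_B}.
\]
Since $B_i$ is independent of $Y_{i-1}$, we have $\EE|Y_i|\le a+\sigma_B\EE|Y_{i-1}|$. As $\EE|Y_0|\le a$, induction gives $\EE|Y_i|\le c$ for all $i$. Subtracting the two recursions, we find
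\[
\Delta:=Y_{t+r}-\tilde Y_{t+r}=\big(A_tx_{t-1}+B_t(Y_{t-1}-E_{t-1})\big)\prod_{i=t+1}^{t+r}B_i.
\]
By independence, $\EE|\Delta|\le(a+\sigma_Bc)\sigma_B^r=c\sigma_B^r$.

Now condition on all noise variables except $W_{t+r}$. Then $Y_0^{t-1}$ and $\Delta$ are constants, while $Y_{t+r}$ and $\tilde Y_{t+r}$ are Gaussian with variance $1$ and means differing by $\Delta$. The distance between two such laws is the standard Gaussian measure of $[-|\Delta|/2,|\Delta|/2]$, which is at most $|\Delta|$. Under the same conditioning, a single deterministic map sends $Y_{t+r}$ to $Y_{t+r}^s$ and $\tilde Y_{t+r}$ to $\tilde Y_{t+r}^s$. Hence the conditional laws of the two vectors in the lemma are within distance $|\Delta|$, and we conclude by taking expectations.
\end{proof}

To pass from total variation to entropy, we use a standard continuity bound (see~\cite{winter} for sharper forms), whose proof we recall.

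\begin{lemma}\label{cont}
Let $(\xi,\zeta)$ and $(\xi',\zeta')$ take values in $\cX\times\mathbb{R}^l$, and let $\delta$ be the distance between their laws. Then
\[
H(\xi|\zeta)\le H(\xi'|\zeta')+(2+\log M)\sqrt\delta.
\]
\end{lemma}

\begin{proof}
Couple the two pairs so that they differ with probability $\delta$, and let $J$ be the indicator that they differ. Splitting according to the value of $J$, we get
\[
H(\xi|\zeta)\le H(J)+H(\xi|\zeta,J)\le H(J)+\delta\log M+H(\xi'|\zeta',J).
\]
The last term is at most $H(\xi'|\zeta')$. The inequalities $\log u\le\sqrt u$ and $\log u\le u-1$ give $H(J)\le\sqrt\delta+\delta$, and $\delta\le\sqrt\delta$.
\end{proof}

For a distribution $p$ on $\cX^n$, let $X_0^{n-1}\sim p$ be the input of~(\ref{channel}) and write
\[
G_n(p)=H(X_0^{n-1}|Y_0^{n-1}),\qquad I_n(p)=I(X_0^{n-1};Y_0^{n-1})=H(p)-G_n(p).
\]
The next proposition bounds the cost of ignoring the first outputs of a block, and the cost of sending a block at time $t$ instead of time $0$. The second cost is at most the constant
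\[
K=\log M+\frac{(2+\log M)\sqrt c}{1-\sqrt{\sigma_B}}.
\]

\begin{proposition}\label{equiv}
Let $\{X_i\}$ be any input process and let $p$ be a distribution on $\cX^n$.

a) If $X_0^{n-1}\sim p$ and $0\le r<n$, then
\[
H(X_0^{n-1}|Y_r^{n-1})\le G_n(p)+(r+1)\log M.
\]

b) If $X_t^{t+n-1}\sim p$ for some $t\ge0$, then
\[
H(X_t^{t+n-1}|Y_t^{t+n-1})\le G_n(p)+K.
\]
\end{proposition}

\begin{proof}
a) The joint density of $(X_0^{n-1},Y_0^{n-1})$ has the form
\[
p(x_0^{n-1})\,f(y_0|x_0)\prod_{j=1}^{n-1}f(y_j|x_{j-1},x_j,y_{j-1}).
\]
No factor that involves $y_0^{i-1}$ involves a variable with index greater than $i$. So, given $(X_0^i,Y_i)$, the vector $Y_0^{i-1}$ is independent of $(X_{i+1}^{n-1},Y_{i+1}^{n-1})$. By the chain rule,
\begin{equation}\label{chain}
\sum_{i=0}^{n-2}H(X_{i+1}|X_0^i,Y_i^{n-1})=\sum_{i=0}^{n-2}H(X_{i+1}|X_0^i,Y_0^{n-1})\le G_n(p).
\end{equation}
Since conditioning reduces entropy,
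\[
H(X_0^{n-1}|Y_r^{n-1})\le H(X_0^r)+\sum_{i=r}^{n-2}H(X_{i+1}|X_0^i,Y_i^{n-1})\le(r+1)\log M+G_n(p).
\]

b) Let $s=t+n-1$ and restart the channel at time $t$. Averaging Lemma~\ref{restart} over the input gives $d\big((X_t^s,Y_i^s),(X_t^s,\tilde Y_i^s)\big)\le c\sigma_B^{i-t}$ for $t\le i\le s$. Therefore
\begin{align*}
H(X_t^s|Y_t^s)&\le\log M+\sum_{i=t}^{s-1}H(X_{i+1}|X_t^i,Y_i^s)\\
&\stackrel{(a)}{\le}\log M+\sum_{i=t}^{s-1}\Big(H(X_{i+1}|X_t^i,\tilde Y_i^s)+(2+\log M)\sqrt{c\sigma_B^{i-t}}\,\Big)\\
&\stackrel{(b)}{\le}G_n(p)+K.
\end{align*}
Here $(a)$ is Lemma~\ref{cont}. For $(b)$, we sum the geometric series and apply~(\ref{chain}) to $(X_t^s,\tilde Y_t^s)$, which is an input-output pair of~(\ref{channel}) with input distribution $p$.
\end{proof}

\section{Mutual Information Rate}\label{sec:rate}

In this section, the input $X=\{X_i\}$ is stationary but need not be ergodic. Its entropy rate $H(X)=\lim_n H(X_0^{n-1})/n$ exists, and satisfies $H(X)\le H(X_m|X_0^{m-1})$ for every $m$, with equality if $X$ is Markov of order $m$.

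\begin{theorem}\label{rate}
Let $X$ be stationary, and let $p_n$ be the distribution of $X_0^{n-1}$. Then the limit $I(X;Y):=\lim_n I(X_0^{n-1};Y_0^{n-1})/n$ exists, and
\begin{equation}\label{rateformula}
I(X;Y)=H(X)-\lim_{n\to\infty}\frac{G_n(p_n)+K}{n}=H(X)-\inf_{n\ge1}\frac{G_n(p_n)+K}{n}.
\end{equation}
\end{theorem}

\begin{proof}
By stationarity and Proposition~\ref{equiv}~b), for all $t,n\ge1$,
\[
G_{t+n}(p_{t+n})\le H(X_0^{t-1}|Y_0^{t-1})+H(X_t^{t+n-1}|Y_t^{t+n-1})\le G_t(p_t)+G_n(p_n)+K.
\]
Thus the nonnegative sequence $g_n=G_n(p_n)+K$ satisfies $g_{t+n}\le g_t+g_n$. By Fekete's lemma, $g_n/n$ converges to its infimum. Since $I_n(p_n)=H(p_n)-G_n(p_n)$, the theorem follows.
\end{proof}

\section{Main Results}\label{sec:main}

A rate $R\ge0$ is \emph{achievable} if there are codes of lengths $N=1,2,\dots$, with at least $e^{NR}$ equiprobable messages, whose error probabilities over~(\ref{channel}) tend to $0$. The \emph{operational capacity} $C$ is the supremum of the achievable rates. (Discarding the worse half of the codewords shows that the maximal error criterion gives the same value.) The \emph{information capacity} is
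\[
C_{Shannon}=\lim_{n\to\infty}C_n,\qquad\text{where}\quad C_n=\frac1n\sup_pI_n(p).
\]
The \emph{stationary capacity} $C_S$ is the supremum of $I(X;Y)$ over stationary ergodic inputs. The \emph{Markov capacity} $C_{Markov}^{(m)}$ is the supremum over those that are also Markov of order $m$.

\begin{theorem}[Li, Kav\v{c}i\'{c} and Han~\cite{lkh}]\label{main}
For the channel~(\ref{channel}) under (i)--(iv), the sequences $C_n$ and $C_{Markov}^{(m)}$ converge, and
\[
C=C_{Shannon}=C_S=\lim_{m\to\infty}C_{Markov}^{(m)}.
\]
\end{theorem}

\begin{proof}
The function $I_n$ is concave and nonnegative, so mixing $p$ with a small multiple of the uniform distribution loses arbitrarily little. Hence the supremum defining $C_n$ may be restricted to strictly positive $p$.

\medskip
\noindent{\bf\underline{Proof of $C_{Shannon}=C_S=\lim_m C_{Markov}^{(m)}$.}} Fix $n$ and a strictly positive $p$ on $\cX^n$.

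{\bf Step 1.} Concatenate independent blocks $\xi_0,\xi_1,\dots$ with distribution $p$, and delete the first $\nu$ letters, where $\nu$ is uniform on $\{0,\dots,n-1\}$ and independent of the blocks and the noise. The resulting process $X$ is stationary and gives positive probability to every finite word. Let $Y$ be its output. For each value of $\nu$, the word $X_0^{kn-1}$ contains the blocks $\xi_1,\dots,\xi_{k-1}$, so
\[
I(X_0^{kn-1};Y_0^{kn-1})\stackrel{(a)}{\ge}I(X_0^{kn-1};Y_0^{kn-1}|\nu)\stackrel{(b)}{\ge}\sum_{j=1}^{k-1}I(\xi_j;Y_0^{kn-1}|\nu)\stackrel{(c)}{\ge}(k-1)(I_n(p)-K).
\]
Here $(a)$ holds because $\nu$ and $Y_0^{kn-1}$ are independent given $X_0^{kn-1}$, $(b)$ holds because the blocks are independent given $\nu$, and $(c)$ is Proposition~\ref{equiv}~b), applied for each value of $\nu$ with $t=jn-\nu$. Letting $k\to\infty$, we obtain
\begin{equation}\label{block}
I(X;Y)\ge\frac{I_n(p)-K}{n}.
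\end{equation}

{\bf Step 2.} Let $p_{m+1}$ be the distribution of $X_0^m$. Let $X'$ be the time-homogeneous Markov chain of order $m$ whose first $m+1$ letters have this distribution, and let $Y'$ be its output. The chain is stationary, because $X_0^{m-1}$ and $X_1^m$ have the same law. Its transition probabilities are positive, so it is irreducible and aperiodic, hence ergodic. Its entropy rate is $H(X_m|X_0^{m-1})\ge H(X)$. Applying~(\ref{rateformula}) first to $X'$ and then to $X$, we get
\begin{equation}\label{markov}
C_{Markov}^{(m)}\ge I(X';Y')\ge H(X)-\frac{G_{m+1}(p_{m+1})+K}{m+1}\longrightarrow I(X;Y)\quad\text{as }m\to\infty.
\end{equation}

{\bf Step 3.} Combining~(\ref{block}) with~(\ref{markov}) and taking the supremum over $p$ gives
\begin{equation}\label{lower}
\liminf_{m\to\infty}C_{Markov}^{(m)}\ge C_n-\frac Kn\quad\text{for every }n.
\end{equation}
Consequently,
\[
\limsup_{n\to\infty}C_n\le\liminf_{m\to\infty}C_{Markov}^{(m)}\le\limsup_{m\to\infty}C_{Markov}^{(m)}\le C_S\le\liminf_{n\to\infty}C_n,
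\]
where the last two inequalities are immediate from the definitions. So both sequences converge to $C_S$.

\medskip
\noindent{\bf\underline{Proof of $C\le C_{Shannon}$.}} For a code of length $N$ with $L\ge e^{NR}$ messages and error probability $\eps_N$, Fano's inequality and the data processing inequality give $(1-\eps_N)\log L\le NC_N+\log2$. If $\eps_N\to0$, it follows that $R\le C_{Shannon}$.

\medskip
\noindent{\bf\underline{Proof of $C_{Shannon}\le C$.}} We may assume $C_{Shannon}>0$. Fix $0<R<R'<C_{Shannon}$. For large $N$, put $k=\lfloor N^{1/3}\rfloor$ and $n=\lfloor N/k\rfloor$, so that $k<n$. A codeword will consist of $k$ blocks $w_0,\dots,w_{k-1}\in\cX^n$, followed by $N-kn$ copies of $v_0$. The receiver ignores the first $k$ outputs of each block and keeps only
\[
Z_j=Y_{jn+k}^{jn+n-1},\qquad 0\le j<k.
\]

{\bf Step 1.} We first replace the channel by a memoryless one. For $w\in\cX^n$, let $V_w$ be the law of $Y_k^{n-1}$ given $X_0^{n-1}=w$. For a fixed codeword, let $P_j$ be the law of $(Z_0,\dots,Z_{j-1})$, so that $P_1=V_{w_0}$. If the channel is restarted at time $jn$, then $\tilde Y_{jn+k}^{jn+n-1}$ has law $V_{w_j}$ and is independent of $Y_0^{jn-1}$. Lemma~\ref{restart} thus gives $d(P_{j+1},P_j\otimes V_{w_j})\le c\sigma_B^k$, and the triangle inequality yields
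\begin{equation}\label{product}
d(P_k,\,V_{w_0}\otimes\dots\otimes V_{w_{k-1}})\le kc\sigma_B^k.
\end{equation}
This bound does not depend on the codeword and tends to $0$. So it suffices to find codes with $\lceil e^{NR}\rceil$ messages and vanishing error probability for $k$ independent uses of the channel $V$.

{\bf Step 2.} Choose a strictly positive $p$ with $I_n(p)\ge nC_n-1$. Let $(\xi_j,\zeta_j)$, $0\le j<k$, be independent input-output pairs of $V$ with $\xi_j\sim p$. Write $q(w|z)=P(\xi_0=w|\zeta_0=z)$, and define the score
\[
S(w_0^{k-1},z_0^{k-1})=\sum_{j=0}^{k-1}\log\frac{q(w_j|z_j)}{p(w_j)},\qquad S_N=S(\xi_0^{k-1},\zeta_0^{k-1}).
\]
By Proposition~\ref{equiv}~a),
\[
\EE[S_N]=kI(\xi_0;\zeta_0)\ge k\big(nC_n-1-(k+1)\log M\big)=NC_{Shannon}+o(N).
\]
To bound the variance, let $T$ be either $1/p(\xi_0)$ or $1/q(\xi_0|\zeta_0)$. In both cases $T\ge1$ and $\EE[T]\le M^n$. The function $(1+\log u)^2$ is increasing and concave on $[1,\infty)$, so Jensen's inequality gives $\EE[(\log T)^2]\le(1+n\log M)^2$. Each of the $k$ independent terms of $S_N$ is a difference of two such nonnegative logarithms, whence
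\[
\mathrm{Var}(S_N)\le2k(1+n\log M)^2=o(N^2).
\]
By Chebyshev's inequality, $P(S_N\le NR')\to0$.

{\bf Step 3.} We finish with Shannon's threshold decoder~\cite{shannon}. Draw $L=\lceil e^{NR}\rceil$ codewords with all blocks independent and distributed according to $p$. Decode to the unique message whose codeword scores above $NR'$ against the output, and declare an error if there is none or more than one. A codeword $\bar\xi_0^{k-1}$ that was not sent is independent of the output $\zeta_0^{k-1}$. Since $\sum_wq(w|z)=1$, we have $\EE\big[\exp S(\bar\xi_0^{k-1},\zeta_0^{k-1})\big]=1$, so by Markov's inequality this codeword passes the threshold with probability at most $e^{-NR'}$. The error probability over the memoryless channel, averaged over codebooks, is therefore at most
\[
P(S_N\le NR')+(L-1)e^{-NR'}\longrightarrow0.
\]
Some codebook does at least as well as the average. By~(\ref{product}), its error probability over~(\ref{channel}) also tends to $0$. Hence $R$ is achievable.
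\end{proof}

\begin{remark}
The same proof gives Theorem~\ref{main} for $0<\sigma_B^2<2e^\gamma\approx3.56$, where $\gamma$ is Euler's constant, with the other assumptions unchanged. In this range $\EE\log|B_1|=\frac12\log\big(\sigma_B^2/(2e^\gamma)\big)$ is negative. It is the derivative of $\theta\mapsto\EE|B_1|^\theta$ at $0$, so $\rho=\EE|B_1|^\theta<1$ for some $\theta\in(0,1]$. Replacing $|\cdot|$ by the subadditive function $|\cdot|^\theta$ in the proof of Lemma~\ref{restart} gives $\EE|\Delta|^\theta\le c'\rho^r$ for some constant $c'$. The conditional distance there is at most $\min\{1,|\Delta|\}\le|\Delta|^\theta$. So the lemma holds with $(c',\rho)$ in place of $(c,\sigma_B)$, and the assumption $\sigma_B<1$ enters the rest of the proof only through that lemma.
\end{remark}

\section{Conclusion and Future Work}

We have derived the capacity theorem of~\cite{lkh} for the one dimensional causal flash memory channel from two properties of the model: the current input and output determine the state, and a restart is forgotten at a geometric rate. The proof also shows that Markov inputs with positive transition probabilities suffice, and~(\ref{lower}) gives the explicit bound $C\ge C_n-K/n$ for every $n$.

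We have not treated the two dimensional model of~\cite{asadi}. There the boundary of a block grows with its size, and it is natural to ask whether Proposition~\ref{equiv}~b) has an analogue with $K$ replaced by a multiple of the perimeter.

\end{document}
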